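# Optimal Noise Budgets for Private Datacubes of Any Order over Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a weighted collection of marginals, how accurately can it be released under pure differential privacy, and can this be done without building the full contingency table? Efficient methods optimize noise budgets within a restricted family of mechanisms. The known near-optimal methods lose polylogarithmic factors and take time exponential in the number of attributes.

We give an explicit concave program that generalizes the cube-root rule for Laplace budgets, and a mechanism whose mean squared error is bounded by its value. The mechanism is unbiased and consistent. It uses an expected number of arithmetic operations polynomial in the sizes of the data and the output. For ε ≤ 1 and databases of unrestricted size, it is within a **universal constant** of every ε-differentially private mechanism, provided that $D_{\min}\ge C_0k^4\ln^2D_{\max}$. Here $k$ is the largest order of a marginal, $D_{\min}$ and $D_{\max}$ are the extreme attribute cardinalities, and $C_0$ is universal. The weights, the number of marginals and their overlaps are arbitrary. Without the condition on cardinalities we prove a ratio of $O(k\log D_{\max})$.

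## 1 Introduction

Sensitive tabular data is usually published through its marginals. A typical workload has many overlapping tables of different orders and different importance, and all of them draw on one privacy budget. Cormode, Procopiuc, Srivastava and Yaroslavtsev [5] showed how to divide this budget when the noise is Laplace: each group of strategy queries receives a share proportional to the cube root of its weight. We ask for the corresponding rule when *every* private mechanism is allowed.

**Example.** Take all $g=\binom dk$ marginals of order $k$ on $d$ attributes, each with a sufficiently large number $D$ of values. Laplace noise on each table gives variance $2g^2/\varepsilon^2$ per cell. We will show that the optimum is

$$\Theta\big(g\cdot\min\{g,\;1+(d-k)\ln D\}/\varepsilon^2\big).$$

If there are few tables, splitting the budget is right. If there are many, the cost is governed by the entropy $d\ln D$ of a record. If the tables also overlap heavily, most of this entropy is free. A single workload can contain all three situations, at many scales of weight and on shared attributes.

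**Earlier approaches.** One line of work answers a set of strategy queries with Laplace noise and recovers the workload linearly [1, 5, 6, 13, 15]. These methods do not come with a guarantee against all mechanisms. For Gaussian noise, the best strategy for any marginal workload is known and can be found efficiently [21, 12], but Gaussian noise does not give pure privacy.

Hardt and Talwar [10] and Bhaskara et al. [2] compete with all mechanisms. For $q$ linear queries they obtain an $O(\log^2q)$ approximation in squared error. Their running time is polynomial in the size $N$ of the full table, which is exponential in $d$.

Other work obtains optimal worst-case rates for databases of bounded size [16, 9, 22, 3]. For general workloads those algorithms also take time at least linear in $N$. Two-way marginals are an exception [16, 3].

**Our contributions.**

- We introduce a *capacity polytope* $P$ and a quantity $\Phi=\max_{b\in P}\sum_A(W_Ab_A)^{1/3}$, where the $W_A$ are explicit weights. The cube-root rule of [5] corresponds to setting $b=1$ on the requested marginals.
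- We give a pure mechanism with error $O(\Phi^3/\varepsilon^2)$ for every marginal workload. It never materializes the full table.
- We prove that every mechanism has error $\Omega(\Phi^3/\varepsilon^2)$ when $D_{\min}\ge C_0k^4\ln^2D_{\max}$. For arbitrary cardinalities the lower bound is weaker by a factor $O(k\log D_{\max})$.
- Under the same condition, we determine up to a constant how much cube-root Laplace budgeting can lose on any given family of marginals.

| Mechanism | Attribute cardinalities | Time polynomial in | Ratio to optimum |
|---|---|---|---|
| Laplace noise on each marginal [5] | any | data and output | unbounded |
| Geometric mechanisms [10, 2] | any | full table | $O(\log^2 q)$ |
| This paper | any | data and output | $O(k\log D_{\max})$ |
| This paper | $D_{\min}\ge C_0k^4\ln^2D_{\max}$ | data and output | $O(1)$ |

*Table 1: Mean squared error for ε ≤ 1 and databases of unrestricted size.*

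Several ingredients have precedents.

- Our coefficients are the Fourier, or residual, components used in [1, 21, 12].
- Lemma 3.1 is a form of the bounded shrinkage property of sparse priors [11]. Zou [22] uses Laplace perturbation of the input, for a different purpose.
- The passage to data-independent noise follows [2].
- The correction series in Lemma 4.2 resembles the iteration of [14]. Densities of small Fisher information on convex bodies are also studied in [4].
- We use triangular couplings as in [20], correlate outputs with records as in tracing attacks [8], and use the tree bound of Penrose [17].

**Organization.** Section 2 defines the program and states the main theorem. Section 3 gives the mechanism, and Section 4 the lower bound and its applications. Two auxiliary proofs are in the appendix.

## 2 Definitions

Attribute $v\in[d]$ takes $D_v\ge2$ values. For $U\subseteq[d]$ put

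$$N_U=\prod_{v\in U}D_v,\qquad n_U=\prod_{v\in U}(D_v-1).$$

A database is a nonnegative integer vector $x$ indexed by the cells $\omega\in\prod_v[D_v]$. Its marginal on $B\subseteq[d]$ is $C^Bx$.

**Definition 2.1** ([7]). A mechanism is ε-differentially private if adding or removing one record changes the probability of each event by a factor of at most $e^\varepsilon$.

A *workload* is a family $\mathcal B$ of nonempty sets of size at most $k$, with weights $a_B>0$. It has $q=\sum_BN_B$ cells. The error of a mechanism with outputs $y_B$ is

$$\sup_x\ \mathbb E\sum_{B\in\mathcal B}a_B\|y_B-C^Bx\|^2 .$$

We write OPT for the infimum over all ε-differentially private mechanisms. As in [5], an output is *consistent* if it consists of the marginals of some real vector. Running times count real arithmetic operations and exact draws from standard one-dimensional distributions.

**Fourier components.** Let $\mathcal A$ be the family of nonempty subsets of members of $\mathcal B$. We call these sets *faces*. Map the values of attribute $v$ to the vertices of a regular simplex on the unit sphere of $\mathbb R^{D_v-1}$. Let $\phi_A(\omega)\in\mathbb R^{n_A}$ be the tensor product of these vectors over $v\in A$, with $\phi_\emptyset=1$. Define

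$$F_A(x)=\sum_\omega x_\omega\phi_A(\omega),\qquad W_A=n_A^2\sum_{B\supseteq A}\frac{a_B}{N_B}.$$

We have $\langle\phi_A(\omega),\phi_A(\omega')\rangle=\xi_A:=\prod_{v\in A}\xi_v$, where $\xi_v$ is $1$ if $\omega_v=\omega'_v$ and $-1/(D_v-1)$ otherwise. For uniform $\omega$ the $\xi_v$ are independent, and

$$\mathbb E\xi_v=0,\qquad |\mathbb E\xi_v^j|\le\mathbb E\xi_v^2=\frac1{D_v-1}\quad(j\ge2).\tag{1}$$

For uniform $\omega$, the vectors $\phi_A(\omega)$ with $A\neq\emptyset$ are centered and uncorrelated, with covariance $I/n_A$. Hence every choice of values for the $F_A$ comes from some real $x$. Expanding $\mathbf 1[\omega_v=\omega'_v]=(1+(D_v-1)\xi_v)/D_v$ gives

$$\sum_Ba_B\|C^Bx\|^2=\sum_{A\in\mathcal A\cup\{\emptyset\}}\frac{W_A}{n_A}\|F_A(x)\|^2.\tag{2}$$

So consistent outputs correspond to estimates of the $F_A$, and (2) converts the error.

**Definition 2.2.** For an integer $h\ge0$ let $\mathcal A_h=\{A\in\mathcal A:\ln n_A\ge h\}$. The *capacity* of a nonempty family $G\subseteq\mathcal A_h$ is

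$$f_h(G)=1+\ln N_{\bigcup G}-h.$$

Write $b(G)=\sum_{A\in G}b_A$. The *capacity polytope* $P$ consists of all $b\in\mathbb R_{\ge0}^{\mathcal A}$ with $b(G)\le f_h(G)$ for all such $h$ and $G$. Put

$$\Phi=\max_{b\in P}\sum_{A\in\mathcal A}(W_Ab_A)^{1/3}.$$

**Theorem 2.3.** *There are universal constants $c,C,C_0>0$ such that the following hold for every workload and every $0<\varepsilon\le1$.*

1. *There is an unbiased, consistent, ε-differentially private mechanism with error at most $C\Phi^3/\varepsilon^2$. Its expected running time is polynomial in $q$, $d$, the number of records and the bit length of the weights.*
2. *If $D_{\min}\ge C_0k^4\ln^2D_{\max}$, then $\mathrm{OPT}\ge c\,\Phi^3/\varepsilon^2$.*
3. *For all cardinalities, $\mathrm{OPT}\ge c\,\Phi^3/(\varepsilon^2k\ln D_{\max})$.*

We say that the domains are *large* when the condition in part 2 holds.

## 3 The Mechanism

### 3.1 Gaussian Noise with Rare Laplace Terms

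**Lemma 3.1.** *Let $0<\pi\le1$ and $f=1+\ln(1/\pi)$. Let $\zeta$ be zero with probability $1-\pi$, and otherwise Laplace with scale $1/\sqrt f$. The sum of $\zeta$ and an independent standard Gaussian has a density whose logarithm is $4\sqrt f$-Lipschitz.*

The proof is in the appendix. Suppose a noise vector is the sum of a standard Gaussian vector, a term $\zeta w/\|w\|$, and any other independent terms. Condition on those other terms and on the Gaussian component orthogonal to $w$. The lemma then shows that a shift by $tw$ changes the density of the noise by a factor of at most

$$\exp\big(4|t|\,\|w\|\sqrt f\big).\tag{3}$$

One Gaussian vector can therefore serve exponentially many directions $w$.

### 3.2 Budgeting via Grouping

The function $f_h$ is monotone, at least $1$, and submodular on intersecting pairs. We use the following standard facts on Dilworth truncation [18, Chapters 44 and 48]. The constraints for a fixed $h$ define a polymatroid $P_h$ on $\mathcal A_h$. Its rank function $\hat f_h(G)$ is the minimum of $\sum_if_h(G_i)$ over partitions of $G$, and a minimizing partition can be found in polynomial time. For $p\ge0$,

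$$L_h(p):=\max_{b\in P_h}\langle p,b\rangle=\int_0^\infty\hat f_h(\{A:p_A>t\})\,dt.\tag{4}$$

**Step 1: prices.** Choose $p^h\in\mathbb R_{\ge0}^{\mathcal A_h}$, with $p_A=\sum_hp^h_A$, so as to minimize

$$E+L,\qquad\text{where } E=\sum_A\sqrt{W_A/p_A}\ \text{ and }\ L=\sum_hL_h(p^h).$$

The minimum is at most $2\Phi$. To see this, let $b^*$ attain $\Phi$. Its coordinates are positive. By first-order optimality, $b^*$ maximizes $\langle p,\cdot\rangle$ over $P$ for $p_A=W_A^{1/3}(b_A^*)^{-2/3}$, and the maximum is $\Phi$. For this $p$ we have $E=\Phi$. Linear programming duality splits $p$ into vectors $p^h$ with $L\le\Phi$.

The objective is convex and can be evaluated by (4). Only the region $p_A^h\le2\Phi$, $p_A\ge W_A/(2\Phi)^2$ matters, and $\Phi$ is within a polynomial factor of $\max_AW_A^{1/3}$. So the ellipsoid method finds prices with $E+L\le4\Phi$ in polynomial time. Put

$$b_A=W_A^{1/2}p_A^{-3/2},\qquad \eta_A=p_A\sqrt{b_A}.$$

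Then $\sum_Ap_Ab_A=\sum_AW_A/\eta_A^2=E$.

**Step 2: groups.** For each $h$ and each $\tau\in2^{\mathbb Z}$, take the family $\{A:\tau/2<p_A^h\le\tau\}$ and partition it so as to attain $\hat f_h$. The parts are the *groups*. Each face lies in at most one group for each $h$.

Consider a group $G$ with parameters $h,\tau$ and union $U$. For every cell $\omega$ of the marginal on $U$, let $w_{G,\omega}$ have block $p_A^h\sqrt{b_A}\,\phi_A(\omega)$ for $A\in G$, and zero elsewhere. Its norm $r_G$ does not depend on $\omega$, and $r_G\le\tau\sqrt{b(G)}$. Put

$$\alpha=4\sum_Gr_G\sqrt{f_h(G)}.$$

**Step 3: noise and recovery.** Draw independent $\zeta_{G,\omega}$ as in Lemma 3.1 with $\pi=e^h/N_U$, so that $f=f_h(G)$. Draw a standard Gaussian vector $g$. Compute

$$z=\frac{\varepsilon}{2\alpha}\big(\eta_AF_A(x)\big)_{A\in\mathcal A}+g+\sum_{G,\omega}\zeta_{G,\omega}\frac{w_{G,\omega}}{r_G}.$$

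Estimate $F_A$ by $2\alpha z_A/(\varepsilon\eta_A)$. Estimate the total count $F_\emptyset$ with Laplace noise of scale $2/\varepsilon$. Output the corresponding marginals.

**Proof of Theorem 2.3(1).** The output is unbiased and consistent by construction.

*Privacy.* A record $\omega$ changes $(\eta_AF_A)_A$ by $\sum_Gw_{G,\omega}$, where $\omega$ is restricted to the union of each group. Applying (3) once per group shows that $z$ is $\varepsilon/2$-private. The total count uses the other half of the budget.

*Error.* By the arithmetic-geometric mean inequality,

$$\alpha\le2\sum_G\tau\big(b(G)+f_h(G)\big).$$

We have $\sum_G\tau b(G)\le2\sum_Ap_Ab_A=2E$. The family at level $\tau$ lies in $\{A:p^h_A>t\}$ for all $t\in(\tau/4,\tau/2]$, so (4) gives $\sum_G\tau f_h(G)\le4L$. Hence $\alpha\le32\Phi$.

A group containing $A$ adds at most $2\pi N_U=2e^h$ to the expected squared norm of the noise in block $A$. Summing over $h\le\ln n_A$ and including $g$ gives at most $5n_A$. By (2), the nonempty faces contribute error at most $20\alpha^2E/\varepsilon^2=O(\Phi^3/\varepsilon^2)$.

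For the total count, note that the vector equal to $1/2$ on singleton faces and $0$ elsewhere lies in $P$. So $W_\emptyset\le\sum_vW_{\{v\}}\le2\Phi^3$.

*Time.* The vector $z$ has at most $q$ coordinates. Each group has $e^h\le q$ nonzero terms $\zeta_{G,\omega}$ in expectation. Their positions can be generated by geometric skips, without listing the cells. ∎

## 4 Lower Bounds via Random Databases

We turn a private mechanism into a map that approximates a Gaussian vector while correlating only weakly with every record. We then couple the Gaussian vector to the marginals of a random database. If those marginals carry enough information, the two properties conflict unless the error is large.

### 4.1 From a Mechanism to a Triangular Map

**Lemma 4.1.** *There is a centered random vector $Z=(Z_A)_{A\in\mathcal A}$ with uncorrelated blocks of covariance $\sigma_A^2I$, $\sigma_A>0$, such that $\sum_AW_A\sigma_A^2\le2\,\mathrm{OPT}$. For every $\omega$, the laws of $Z$ and $Z+(\phi_A(\omega))_A$ are within a factor $e^\varepsilon$ of each other.*

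The proof is in the appendix. Fix $\delta=10^{-5}$, and define

$$u_\omega=\big(\delta^2\phi_A(\omega)/\sigma_A\big)_A,\qquad \|s\|_*=\max_\omega|\langle s,u_\omega\rangle|.$$

This is a norm, since the $u_\omega$ span the space.

Let $H$ denote differential entropy, and put $H_0=\frac12\ln(2\pi e)$. Suppose $X$ is the sum of a bounded random vector and an independent nondegenerate Gaussian vector, and fix an order on its coordinates. The increasing triangular (Knothe) map $\Theta$ sends a standard Gaussian vector $g$ to the law of $X$. Its $j$th coordinate depends only on $g_1,\dots,g_j$. Integration by parts, the inequality $t\ge1+\ln t$, and a change of variables give

$$\mathbb E\,g_j\Theta_j=\mathbb E\,\partial_j\Theta_j\ge1+H(X_j\mid X_{<j})-H_0.\tag{5}$$

**Lemma 4.2.** *For every order of the coordinates there is a triangular map $\Theta$ with $\mathbb E\|\Theta(g)\|_*\le7\varepsilon$ and $\mathbb E(\Theta_j(g)-g_j)^2\le10^{-4}$ for all $j$.*

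*Proof.* Multiply $Z_A$ by $\delta^2/\sigma_A$, so that $Z$ has covariance $\delta^4I$. For $u=u_\omega$, let $\rho$ be the likelihood ratio of $Z+u$ to $Z$. Then

$$\|u\|^2=\mathbb E(\rho-1)\langle Z,u\rangle\le(e^\varepsilon-1)\delta^2\|u\|,$$

so $\|u\|\le\varepsilon$.

Let $y=Z+g+g'$, with $g,g'$ independent standard Gaussian vectors, and let $m$ be the density of $y$. The function $\ln m(y)+\|y\|^2/4$ is convex, and $|\ln m(y\pm u)-\ln m(y)|\le\varepsilon$. Therefore $\|\nabla\ln m\|_*\le\varepsilon+\varepsilon^2/4$ everywhere.

Put $\hat Z=\mathbb E[Z\mid y]$, so that $y-\hat Z=-2\nabla\ln m(y)$, and define

$$s(g)=\mathbb E[y-\hat Z\mid g].$$

This is a smooth gradient field with $\|s\|_*\le3\varepsilon$. Gaussian integration by parts in $g'$ gives

$$g-s(g)=\mathbb E[\hat Z-Z\mid g],\qquad K(g):=I-\nabla s(g)=\mathbb E[(\hat Z-Z)g'^{\,T}\mid g].$$

The covariance of $\hat Z-Z$ is at most $\delta^4I$. So each coordinate of $s$ has $L^2$ norm at most $1+\delta^2$. Since $K$ is symmetric, Bessel's inequality also gives $\mathbb E\|K\theta\|^2\le\delta^4$ for every unit vector $\theta$.

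Let $S_0$ be standard Gaussian, and let $S_{n+1}=s(g)+\delta S_n$ with a fresh $g$ each time. Write $\psi_n$ for minus the gradient of the log density of $S_n$. Write $J_n$ for the largest eigenvalue of the Fisher information matrix $\mathbb E\psi_n\psi_n^T$.

Split $\theta=(\nabla s)\theta+K\theta$. Integrate by parts in $g$ for the first term, and in $S_n$ for the second. For every test function $\chi$,

$$\mathbb E\,\partial_\theta\chi(S_{n+1})=\mathbb E\,\chi(S_{n+1})\big[\langle g,\theta\rangle+\delta^{-1}\langle\psi_n(S_n),K(g)\theta\rangle\big].$$

Thus $\langle\psi_{n+1},\theta\rangle$ is a conditional expectation of the bracket. The two terms in the bracket are uncorrelated, because $\psi_n(S_n)$ is centered and independent of $g$. It follows that $J_{n+1}\le1+\delta^2J_n$, so $J_n\le1/(1-\delta^2)$.

Take $S=S_n$ with $n$ large. Then $\mathbb E\|S\|_*\le7\varepsilon$, and each coordinate of $S$ has $L^2$ norm at most $(1+\delta^2)/(1-\delta)$. Stam's inequality [19] says that a one-dimensional law with Fisher information $J$ has entropy at least $H_0-\frac12\ln J$. Apply it to one coordinate given all the others, and use Jensen's inequality. Since conditioning reduces entropy, each coordinate of $S$, given the earlier ones, has entropy at least $H_0+\frac12\ln(1-\delta^2)$.

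Let $\Theta$ be the Knothe map to $S$. By (5),

$$\mathbb E(\Theta_j-g_j)^2\le\frac{(1+\delta^2)^2}{(1-\delta)^2}-1-\ln(1-\delta^2)\le3\delta.\qquad∎$$

### 4.2 An Information Criterion

Call $b$ *dyadic* if $b_A=n_A/M_A$ with each $M_A\in\{1,2,4,\dots\}$. Let $T=\max_AM_A$, and draw independent uniform records $\omega_1,\dots,\omega_T$. For each face $A$, cut $[T]$ into consecutive *windows* $I$ of length $M_A$, and put

$$Y_{A,I}=\sqrt{b_A}\sum_{i\in I}\phi_A(\omega_i).$$

Face $A$ accounts for $Tb_A$ coordinates of $Y$, each of variance $1$. Let $\tilde Y=Y+\nu$, where $\nu$ is an independent standard Gaussian vector. Let $\tilde Y_G$ be the restriction to the faces in $G$, and let $\mathcal I$ denote mutual information.

**Proposition 4.3.** *Suppose that $b$ is dyadic and that $\mathcal I(\omega_1;\tilde Y_G)\ge b(G)/50$ for every $G\subseteq\mathcal A$. Then $\mathrm{OPT}\ge c\,\big(\sum_A(W_Ab_A)^{1/3}\big)^3/\varepsilon^2$ for a universal $c>0$.*

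*Proof.* The records are independent and play symmetric roles, so

$$H(\tilde Y_G)-H(\nu_G)=\mathcal I(\omega_1,\dots,\omega_T;\tilde Y_G)\ge Tb(G)/50.$$

Give each coordinate $j$ of face $A$ the weight $\mu_j=\delta^2/(\sigma_A\sqrt{b_A})$. Order the faces by decreasing weight, and couple $\tilde Y$ to a standard Gaussian vector $\gamma$ by the Knothe map. Draw the records and $\nu$ from their conditional law given $\tilde Y$.

Since $\mathbb E\gamma_j\nu_j\le1$, (5) gives $\mathbb E\gamma_jY_j\ge H(\tilde Y_j\mid\tilde Y_{<j})-H_0$. Summation by parts over the faces yields

$$\sum_j\mu_j\,\mathbb E\gamma_jY_j\ge\frac1{50}\sum_j\mu_j.\tag{6}$$

Next apply Lemma 4.2 with the faces ordered by decreasing $M_A$. For each $i\in[T]$, let $\gamma^{(i)}$ consist of the blocks $\gamma_{A,I}$ with $i\in I$. This is a standard Gaussian vector.

The windows are nested and $\Theta$ is triangular. So block $A$ of $\Theta(\gamma^{(i)})$ is the same for all $i$ in a window $I$ of $A$. Call it $S_{A,I}$. Then

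$$7\varepsilon T\ge\sum_i\mathbb E\langle\Theta(\gamma^{(i)}),u_{\omega_i}\rangle=\sum_j\mu_j\,\mathbb ES_jY_j\ge\Big(\frac1{50}-\frac1{100}\Big)\sum_j\mu_j,$$

by (6) and Cauchy–Schwarz. Hence $\sum_A\sqrt{b_A}/\sigma_A\le700\varepsilon/\delta^2$. Hölder's inequality finishes the proof:

$$\Big(\sum_A(W_Ab_A)^{1/3}\Big)^3\le\Big(\sum_AW_A\sigma_A^2\Big)\Big(\sum_A\frac{\sqrt{b_A}}{\sigma_A}\Big)^2.\qquad∎$$

The hypothesis involves neither the weights nor the mechanism. We verify it with a linear test.

**Lemma 4.4.** *Let $X$ and $V$ be disjoint sets of attributes. Suppose every face in $G$ lies in $X\cup V$ and meets $V$. For every $\lambda>0$,*

$$\mathcal I(\omega_{1,V};\tilde Y_G\mid\omega_{1,X})\ge(\lambda-\lambda^2/2)\,b(G)-\Gamma_1-\Gamma_2,$$

*where*

$$\Gamma_1=\ln\mathbb E\exp\Big(\lambda\sum_{A\in G}b_A\xi_{A\cap V}\Big),$$

$$\Gamma_2=\sum_{M=2,4,\dots,T}\frac M2\ \mathbb E\ln\mathbb E\Big[\exp\Big(\lambda\sum_{A\in G:\,M_A\ge M}b_A\xi_A\Big)\ \Big|\ (\xi_v)_{v\in X}\Big].$$

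*Proof.* Let $\Psi(\omega)=\lambda\sum_{A\in G}\sqrt{b_A}\langle\phi_A(\omega),\tilde Y_{A,I}\rangle$, where $I$ is the first window of $A$. Then $\mathbb E\Psi(\omega_1)=\lambda b(G)$.

Let $\omega'$ agree with $\omega_1$ on $X$ and be fresh and uniform on $V$. By the variational formula for relative entropy, the information is at least $\lambda b(G)-\mathbb E\ln\mathbb E_{\omega'_V}e^{\Psi(\omega')}$.

Use Jensen's inequality to move all randomness inside the logarithm, except for the $X$-attributes of the records. The inner expectation then factors. The noise $\nu$ contributes $\lambda^2b(G)/2$, and record $1$ contributes $\Gamma_1$. Each record with index in $(M/2,M]$ appears exactly for the faces with $M_A\ge M$, which gives $\Gamma_2$. ∎

**Proof of Theorem 2.3(3).** Let $b^*$ attain $\Phi$. Round $b^*/(3k\ln D_{\max})$ down to a dyadic $b$, losing a factor of at most $2$.

The constraints with $h=0$ show that the faces inside any set $U$ have $b$-mass at most $|U|/k$. So some $v\in U$ lies in such faces of total mass at most $1$. Removing these attributes one at a time gives an order in which the family $G_v$ of faces of $G$ with last attribute $v$ satisfies $b(G_v)\le1$.

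Apply Lemma 4.4 to $G_v$, with $V=\{v\}$, with $X$ the set of earlier attributes, and with $\lambda=1/5$. We use $e^t\le1+t+t^2$ for $|t|\le1$, together with (1). This gives $\Gamma_1\le\lambda^2b(G_v)$ and

$$\Gamma_2\le\lambda^2\sum_{A\in G_v}M_A\frac{b_A^2}{n_A}=\lambda^2b(G_v).$$

So the conditional information is at least $b(G_v)/10$. The chain rule verifies the hypothesis of Proposition 4.3. ∎

### 4.3 Large Domains

The ordering argument loses the factor $k\ln D_{\max}$. To avoid this loss, we test almost all attributes at once.

Assume that the domains are large. Then $\ln(N_A/n_A)\le1$ for every face, so $b^*_A\le3\le n_A$. Round $b^*$ down to a dyadic $b\in P$, losing a factor of at most $2$. Put $\Delta=4k\ln D_{\max}$.

**Lemma 4.5.** *For every $G_0\subseteq\mathcal A$ there is a partition $[d]=X\cup V$ such that the family $G$ of faces of $G_0$ meeting $V$ satisfies:*

- *(a) $b(G)\ge b(G_0)/2$;*
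- *(b) each $v\in V$ lies in faces of $G$ of total mass at most $\Delta$;*
- *(c) for each $V'\subseteq V$, the faces $A\in G$ with $A\cap V\subseteq V'$ have mass at most $2\ln N_{V'}$.*

*Proof.* Let $X_0$ contain the attributes that lie in faces of $G_0$ of mass exceeding $\Delta$. Then $|X_0|\le kb(G_0)/\Delta$, so $\ln N_{X_0}\le b(G_0)/4$.

Let $\beta(U)$ be the mass of the faces of $G_0$ inside $U$. The constraints with $h=1$ give $\beta(U)\le\ln N_U$. Choose $X\supseteq X_0$ to maximize $\beta(X)-2\ln N_X$. Then (b) holds, and maximality gives (c).

Comparison with $X_0$ gives $\ln N_X\le2\ln N_{X_0}$. So $\beta(X)\le b(G_0)/2$, which is (a). ∎

**Lemma 4.6.** *For these $G,X,V$ and $\lambda=1/16$, we have $\Gamma_2\le\frac32\lambda^2b(G)$ and $\Gamma_1\le\frac19\lambda b(G)$.*

*Proof.* We expand $\Gamma_2$ in powers of $\lambda$ and bound the sum of the absolute values of its terms. Since $\Gamma_2$ is real analytic on the whole real line, absolute convergence at $\lambda=1/16$ implies that the series represents it there.

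*Diagrams.* The term of order $j$ is a sum over lists $A_1,\dots,A_j\in G$, with repetitions allowed. It involves the joint cumulant of the variables $\xi_{A_l\cap V}$.

Call a set of list entries a *polymer* if it is connected, where two entries are adjacent when their faces share an attribute of $V$. Moments factor over connected components. The Mayer expansion therefore writes the cumulant as a sum over partitions of the list into polymers. Each summand is the product of the polymers' moments, multiplied by $\sum(-1)^{\#\text{edges}}$. This last sum runs over connected spanning subgraphs of the graph that joins polymers sharing an attribute of $V$. By Penrose's inequality [17], its absolute value is at most the number of spanning trees of that graph.

A *diagram* consists of a list, a partition into polymers, and such a spanning tree. It has two kinds of *sites*:

- a pair $(v,i)$ for each $v\in V$ that occurs in polymer $i$;
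- a single site $v$ for each $v\in X$ that occurs anywhere.

Each entry $A_l$ covers $|A_l|$ sites. By (1), a diagram contributes nothing unless every site is covered at least twice. In that case its expectations contribute a factor of at most $\prod_{\text{sites}}(D_v-1)^{-1}$. We consider only these diagrams.

*Removing one entry.* Call an entry *removable* if its polymer remains connected without it. Each polymer has at least two entries, and hence at least two removable ones. Let $A^*$ be a removable entry with the smallest $n_A$, and let the *root* be another removable entry. Break ties by a fixed rule.

The coefficients $M/2$ that apply to the diagram sum to at most $M_{A^*}=n_{A^*}/b_{A^*}$. So the diagram contributes at most

$$\frac{\lambda^j}{j!}\cdot\frac1R\prod_{\text{entries other than }A^*}b_{A_l},\qquad\text{where } R=\prod_{\text{sites not covered by }A^*}(D_v-1).\tag{7}$$

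Count the sites not covered by $A^*$, and the sites not covered by the root. Let $u$ be the larger of these two numbers. Since $n_{\mathrm{root}}\ge n_{A^*}$, we have $R\ge(D_{\min}-1)^u$. There are at most $k+u$ sites in all.

*The skeleton.* Start with the root and mark its sites. Process the marked sites $(v,i)$ in the order in which they were marked, never using $A^*$. At site $(v,i)$, do the following.

1. While some entry of polymer $i$ contains $v$ and covers an unmarked site, add it and mark its sites.
2. For each unvisited tree neighbor of $i$ that contains $v$, add one of its entries containing $v$ and mark that entry's sites.

Each addition marks a new site, so there are $s\le u$ additions. Since $A^*$ is removable and all sites are covered twice, every site is eventually marked.

The root and the added entries form the *skeleton*. Call the other entries, apart from $A^*$, *free*. Within each polymer, the skeleton is connected and covers all the sites $(v,i)$. Therefore every free entry is removable, and has $n_A\ge n_{A^*}$.

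*The free entries.* Fix the skeleton and $A^*$. Let $F$ be the total mass of the pairs (polymer, face) available to a free entry. Let $U$ be the set of attributes that occur. Let $V_i$ be the attributes of $V$ in polymer $i$, and put $V_i'=V_i\cap\bigcup_{i'<i}V_{i'}$.

Count each available face once. The capacity constraint with $h=\lfloor\ln n_{A^*}\rfloor$ bounds this mass by $3+\ln N_U-\ln N_{A^*}$. A face available in polymer $i$ and also in an earlier polymer has $A\cap V\subseteq V_i'$. By Lemma 4.5(c),

$$F\le3+(\ln N_U-\ln N_{A^*})+2\sum_i\ln N_{V_i'}.$$

The quantity $(\ln N_U-\ln N_{A^*})+\sum_i\ln N_{V_i'}$ is the sum of $\ln D_v$ over the sites not covered by $A^*$. It is at most $2\ln R$. Hence $F\le3+4\ln R$.

*Counting.* The skeleton entries and $A^*$ can be placed in the list in $j!/(j-s-2)!$ ways. Summing (7) over these placements, over the free entries and over $j$ therefore produces the factor

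$$e^{\lambda F}/R\le e^{3\lambda}R^{-3/4}\le e^{3\lambda}(D_{\min}-1)^{-3u/4}.$$

Now fix $u$ and the root face. The skeleton, the tree and $A^*$ are determined by the following choices.

- The indices of the sites at which additions occur. They form a nondecreasing sequence of length at most $u$ in $[k+u]$. There are $\binom{k+2u}u\le(8k)^u$ such sequences.
- For each addition, its type (1 or 2) and a face containing the prescribed attribute. By Lemma 4.5(b), these choices have total weight at most $(2\Delta)^u$.
- The set of sites not covered by $A^*$. There are at most $\sum_{i\le u}\binom{k+u}i\le\binom{k+2u}u\le(8k)^u$ choices.

For sufficiently large $C_0$, we have $128k^2\Delta\le(D_{\min}-1)^{3/4}/10$. Summing over the root face and over $u$ gives

$$\Gamma_2\le\lambda^2b(G)\,e^{3\lambda}\sum_{u\ge0}10^{-u}\le\tfrac32\lambda^2b(G).$$

*The term $\Gamma_1$.* Here there are no sites in $X$, and we remove no entry. Take the first entry as the root, let $u\ge1$ be the total number of sites, and let $R$ be the product of $D_v-1$ over all sites. Lemma 4.5(c) gives $F\le2\sum_i\ln N_{V_i}\le4\ln R$. The same count yields

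$$\Gamma_1\le\lambda b(G)\sum_{u\ge1}10^{-u}=\tfrac19\lambda b(G).\qquad∎$$

**Proof of Theorem 2.3(2).** By Lemmas 4.4–4.6, every $G_0\subseteq\mathcal A$ satisfies

$$\mathcal I(\omega_1;\tilde Y_{G_0})\ge\Big(\frac{8\lambda}9-2\lambda^2\Big)b(G)\ge\frac{b(G)}{25}\ge\frac{b(G_0)}{50}.$$

Apply Proposition 4.3. ∎

### 4.4 Bounds for Marginals

Releasing each requested marginal with Laplace noise under the cube-root budgets of [5] has error $2\big(\sum_B(a_BN_B)^{1/3}\big)^3/\varepsilon^2$, before any further recovery step. Define the *overload* of $\mathcal B$ by

$$\kappa=\max_h\ \max_{\emptyset\ne G\subseteq\mathcal B\cap\mathcal A_h}\frac{|G|}{f_h(G)}.$$

**Corollary 4.7.** *Suppose the domains are large and $\varepsilon\le1$. The largest ratio of this error to OPT, over all nonzero choices of nonnegative weights on $\mathcal B$, is $\Theta(\kappa)$.*

*Proof.* Discard the marginals of weight zero. The vector equal to $1/\kappa$ on the remaining marginals, and $0$ elsewhere, lies in $P$. Also $W_B\ge a_BN_B/e^2$. So Theorem 2.3(2) bounds the ratio by $O(\kappa)$.

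Conversely, take $h$ and $G$ attaining $\kappa$. Put $a_B=1/N_B$ on $G$, and zero elsewhere. The Laplace error is $2|G|^3/\varepsilon^2$. Now apply the noise of Section 3.1 directly to the marginals in $G$. Use $U=\bigcup G$ and $\pi=e^h/N_U$, with one direction of norm $\sqrt{|G|}$ for each cell of $U$. By (3), this achieves ε-privacy with variance $O(|G|f_h(G)/\varepsilon^2)$ per cell. The error is $O(|G|^2f_h(G)/\varepsilon^2)$. ∎

**Corollary 4.8.** *Let $1\le k\le d$ and $\varepsilon\le1$, and let all attributes have cardinality $D\ge C_0k^4\ln^2D$. For the workload of all $g=\binom dk$ marginals of order $k$, the optimal mean squared error per cell is $\Theta\big(g\min\{g,1+(d-k)\ln D\}/\varepsilon^2\big)$, with universal constants.*

*Proof.* There are $g_j=\binom dj$ faces of size $j$, each of weight $W_j=(D-1)^{2j}\binom{d-j}{k-j}/D^k$. In particular $W_k=\Theta(D^k)$.

Give each face of size $k$ the mass $t=\min\{1,(1+(d-k)\ln D)/g\}$. The inequality $t\binom uk\le1+(u-k)\ln D$ holds at $u=k$ and $u=d$, and hence between them by convexity. So this vector lies in $P$, and $\Phi^3\ge g^3W_kt$.

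Conversely, a point of $P$ puts mass at most $\beta_j=\min\{3g_j,\,3+(d-j)\ln D\}$ on the faces of size $j$. Hence $\Phi\le\sum_j(g_j^2W_j\beta_j)^{1/3}$. Lowering $j$ by one multiplies $g_j^2W_j\beta_j$ by at most $k^2(k+\ln D)/(D-1)^2\le1/8$. So $\Phi^3=\Theta(g^3D^kt)$. Divide by the number $gD^k$ of cells. ∎

## 5 Concluding Remarks

For large domains, a single concave program determines the optimal error of every weighted marginal workload up to a universal constant. Its dual supplies the groups and budgets of an efficient mechanism.

We have not obtained a universal constant for small domains. For binary attributes our ratio is $O(k)$, and for equal cardinalities it is $O(k\log(k+1))$. The obstacle is Lemma 4.6, where each new site must pay for polynomially many choices in $k$. Removing the condition on cardinalities remains open, and may require a finer capacity polytope.

The lower bounds concern databases of unrestricted size, and smaller error can be possible on small databases. The output is consistent with a real table, which need not be nonnegative or integral. We have not optimized the constants or evaluated the mechanism experimentally.

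## Appendix: Omitted Proofs

**Proof of Lemma 3.1.** Put $a=\sqrt f\ge1$. Let $\varphi$ be the standard Gaussian density, and let $\ell$ be its convolution with the Laplace density. The density in question is $m=(1-\pi)\varphi+\pi\ell$, and

$$|m'(y)|\le(1-\pi)|y|\varphi(y)+a\pi\ell(y).$$

For $|y|\le4a$ this is at most $4am(y)$.

For $|y|>4a$, Jensen's inequality gives $\ell(y)\ge\frac a2e^{-a|y|-a}$. Since $\pi=e^{1-a^2}$,

$$\pi\ell(y)\ge e^{-a^2-a-a|y|}\ge e^{-3y^2/8}\ge|y|\varphi(y).$$

So $|m'(y)|\le(1+a)m(y)$ in this range. ∎

**Proof of Lemma 4.1.** Take a mechanism with error at most $2\,\mathrm{OPT}$. Project its output onto the consistent outputs, orthogonally for the weighted norm. This does not increase the error, and by (2) it gives estimates $\hat F_A$.

Draw the entries of $x$ independently and uniformly from $\{1,\dots,t\}$, and let $Z^{(t)}=(\hat F_A-F_A(x))_{A\in\mathcal A}$. Adding or removing a record $\omega$ changes the law of $x$ by $1/t$ in total variation. Write $\phi(\omega)=(\phi_A(\omega))_A$. Privacy then gives, for every continuous $\chi$ with values in $[0,1]$,

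$$\mathbb E\chi(Z^{(t)})\le e^\varepsilon\,\mathbb E\chi\big(Z^{(t)}\pm\phi(\omega)\big)+e^\varepsilon/t.$$

The second moments are bounded, so a subsequence converges in law. The limit $Z$ has the required shift property. By Fatou's lemma, $\sum_A(W_A/n_A)\,\mathbb E\|Z_A\|^2\le2\,\mathrm{OPT}$.

Permutations of the values of each attribute act orthogonally on the blocks and permute the vectors $\phi(\omega)$. Applying independent uniform permutations to $Z$ therefore preserves both properties. The blocks are nontrivial, absolutely irreducible, pairwise inequivalent representations of the product of the symmetric groups. So the symmetrized vector is centered, and by Schur's lemma its covariance has the stated form. Finally, $\sigma_A>0$, since $Z_A=0$ would contradict the shift property. ∎
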